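# Optimal distortion of the gated residual distance for quantizable representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Jeong & Song (2018) train sparse hash codes with a *gated residual distance*, which compares two $d$ dimensional vectors only on the union of their $k$ active coordinates. We ask which metrics this distance can represent. For $n$ items and $d=n^{1/t}$, we show that there is a sharp threshold at $k=t$. Below it there are too few codes to name the items, and the worst case distortion is polynomial in $n$. Above it, every metric is represented with constant distortion, of the optimal order $\Theta(t)$ once $k\ge(1+\eta)t$ for a fixed $\eta>0$. For example, reading four out of $n^{0.51}$ coordinates gives constant distortion, whereas the ungated $\ell_1$ distance needs $\Omega(\log n)$ in every dimension. For non-integer $t$, a larger constant $k$ brings the distortion arbitrarily close to $2\lceil t\rceil-1$. This value is optimal under the Erdős girth conjecture, and unconditionally for $t<4$.

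## 1 Introduction

A metric learning method can only fit the similarity structures that its distance function can express. For norms, these limits are the subject of the theory of metric embeddings. Much less is known about the distance functions that have been designed for efficient retrieval.

Jeong & Song (2018) hash an item to the $k$ largest coordinates of its embedding. They train the embedding with an $\ell_1$ distance masked by the logical *or* of the two hash codes. The mask discards all but $2k$ coordinates, and $k\le4$ in their experiments. Each item also commits to its coordinates without knowing what it will be compared with. One might therefore expect the distance to behave like a $2k$ dimensional norm, which needs distortion $n^{\Omega(1/k)}$ even on $n$ equidistant points.

We show that the mask instead makes the distance more expressive than $\ell_1$ in the worst case. One obstruction is evident: bounded distortion with bounded $k$ requires about $n$ distinct codes. Our first result (Theorem 1) is that this is the only obstruction at the level of exponents. When $d^k\ge n^{1+\eta}$, every $n$ point metric is represented with distortion $O(\eta^{-2}\log n/\log d)$.

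Our second result (Theorem 2) concerns the exact distortion. For every integer $s$, a sparsity independent of $n$ gives distortion $(1+\varepsilon)(2s-1)$ in dimension $n^{1/s+\varepsilon}$. Up to $\varepsilon$, this matches the best known distance labelings with arbitrary decoders. Theorem 3 gives the corresponding lower bounds. None of the results restricts the ratio between the largest and smallest distance.

## 2 Related works

Every $n$ point metric embeds in $\ell_1$ with distortion $O(\log n)$ (Bourgain, 1985), and expanders show that no dimension does better (Linial et al., 1995). Matoušek (1996) obtains distortion $2s-1$ in $\ell_\infty$ with $O(sn^{1/s}\log n)$ coordinates, all of which enter the comparison. Theorem 2 keeps this trade-off, up to $\varepsilon$, while reducing the number of coordinates read to a constant. Our girth lower bound adapts the counting argument of the same paper.

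Thorup & Zwick (2005) reach distortion $2s-1$ with distance labels of similar size. Mendel & Naor (2007) give distance oracles with constant query time and distortion $O(s)$, which Chechik (2015) improves to $2s-1$. These structures use decoding algorithms with pointers and table lookups. Such freedom can make labelings much stronger than embeddings (Filtser et al., 2020). In our setting the decoder is a fixed sum of absolute differences, and the positions to be read must be the largest entries of the vectors.

The closest work in spirit is that of Mendel & Naor (2007), where each item names one ultrametric that preserves its distances. We use their peeling argument. The new step is to encode an ultrametric with almost no wasted codes, by a coloring whose guarantee resembles that of tree codes (Schulman, 1996). We select the relevant scales by volume growth, as in Krauthgamer et al. (2005). Theorem 2 uses the hierarchy of Thorup & Zwick (2005), and hashing with one-sided error as in Cormode & Muthukrishnan (2005). Its new step is to turn the adaptive search through the hierarchy into a sum. We know of no earlier distortion bounds for the gated residual distance.

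## 3 Problem formulation

Let $(X,\rho)$ be a metric space with $n\ge4$ points. We write $B(x,r)$ for the closed ball in $X$ and $u_+=\max\{u,0\}$. Logarithms are to base 2.

A *$(d,k)$-embedding* is a map $f:X\to\mathbb R^d$ such that each $f(x)$ has a unique set $h(x)$ of $k$ largest coordinates. We call $h(x)$ the *code* of $x$, and we call the coordinates *buckets*. The gated residual distance of Jeong & Song (2018) is

$$
G(x,y)=\sum_{q\in h(x)\cup h(y)}|f_q(x)-f_q(y)|. \tag{1}
$$

It need not satisfy the triangle inequality. The embedding has *distortion* at most $\alpha$ if, after multiplying $f$ by a positive constant,

$$
\rho(x,y)\le G(x,y)\le\alpha\,\rho(x,y)\qquad\text{for all }x,y\in X .
$$

Let $D(n,d,k)$ be the supremum, over all $n$ point metrics, of the infimal distortion of a $(d,k)$-embedding. Our goal is to determine $D(n,d,k)$ in terms of $k$ and $t=\log n/\log d$.

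## 4 Methods

Section 4.1 reduces the problem to choosing codes and nonnegative weights. Sections 4.2 and 4.3 give the two constructions, and Section 4.4 gives the lower bounds.

### 4.1 From weighted codes to embeddings

A *scheme* of sparsity $k_0$ on $d_0$ buckets assigns to each item $x$ a set $h(x)$ of $k_0$ buckets. It also assigns a weight $w_q(y)\ge0$ to each bucket $q$ and item $y$. Write

$$
W(x,y)=\sum_{q\in h(x)}w_q(y).
$$

**Lemma 1.** *Suppose that $a>0$ and that a scheme satisfies*

$$
a\,\rho(x,y)\le W(x,y)+W(y,x)\le b\,\rho(x,y)\qquad\text{for all }x,y\in X.
$$

*Then for all $k\ge k_0$, $d\ge d_0+k-k_0$ and $\alpha>b/a$, there is a $(d,k)$-embedding with distortion at most $\alpha$.*

*Proof.* Add $k-k_0$ buckets that belong to every code. Then add buckets that belong to no code until there are $d$. Give all new buckets weight zero.

Taking $x=y$ in the hypothesis shows that $w_q(y)=0$ for $q\in h(y)$. For $\xi>0$, define

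$$
f_q(y)=-w_q(y)-\xi\,\mathbf 1[q\notin h(y)].
$$

This is zero on $h(y)$ and negative elsewhere, so $h(y)$ is the set of $k$ largest coordinates. Buckets in $h(x)\cap h(y)$ contribute nothing to (1) or to $W$. Hence

$$
G(x,y)=W(x,y)+W(y,x)+\xi\,|h(x)\,\triangle\, h(y)|.
$$

Since $X$ is finite, a sufficiently small $\xi$ gives the claim. ∎

### 4.2 Constant distortion above the threshold

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $0<\eta\le1$, $(\log n)^{c/\eta}\le d\le n$ and $t=\log n/\log d$. If $(1+\eta)t\le k\le d/2$, then*

$$
D(n,d,k)\le c\,t/\eta^2 .
$$

*Proof.* We use the metric Ramsey theorem of Mendel & Naor (2007), with the constant of Naor & Tao (2012, Theorem 1.2). For $\tau\ge1$, every finite metric space $(S,\rho)$ has a subset $Y$ with $|Y|\ge|S|^{1-1/\tau}$ and an ultrametric $U$ on $Y$ with $\rho\le U\le2e\tau\rho$. Rounding the nonzero values of $U$ up to powers of 2 keeps it an ultrametric, and gives $\rho\le U\le11\tau\rho$.

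Set

$$
k_0=\lceil(1+\eta)t\rceil,\quad \beta=d^{1/(1+\eta)},\quad \theta=\eta/4,\quad m=\lceil\beta^{1+\theta}\rceil,\quad \tau=8t/\eta .
$$

Then $\beta^{k_0}\ge n$. For large $c$, we also have $\beta^\theta\ge d^{\eta/8}\ge(24\log n)^{12}$.

We assign codes in rounds. Let $S$ be the set of items that have no code yet, and choose $Y\subseteq S$ as above. Lemma 2 below gives codes of size $k_0$ to at least half of $Y$, using $k_0m$ new buckets. It also defines the weights of these buckets for all of $X$.

Each round removes at least a fraction $n^{-1/\tau}/2$ of $S$. So there are at most $2n^{1/\tau}\log n=2d^{\eta/8}\log n$ rounds. Since $m\le2d^{1-3\eta/8}$ and $k_0\le3\log n$, the total number of buckets is at most

$$
12(\log n)^2\,d^{1-\eta/4}\le d/2
$$

for large $c$.

Fix $x,y$ and let $R=\rho(x,y)$. By Lemma 2(a), both $W(x,y)$ and $W(y,x)$ are at most $55\tau R$. The condition of Lemma 2(b) holds for at least one of the two orders of the pair. Therefore

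$$
\frac{\eta}{480}\,R\le W(x,y)+W(y,x)\le\frac{880\,t}{\eta}\,R,
$$

and Lemma 1 completes the proof. ∎

The last step uses the logical *or* in (1). An item only has to separate itself from items whose neighborhoods are no more populous than its own. This leaves $O(\log n)$ relevant scales at each point.

**Lemma 2.** *Let $0<\theta\le1$, $\beta^k\ge n$, $\beta^\theta\ge(24\log n)^{12}$ and $m=\lceil\beta^{1+\theta}\rceil$. Let $Y\subseteq X$ be nonempty. Let $U$ be an ultrametric on $Y$ whose nonzero values are powers of 2, with $\rho\le U\le\Lambda\rho$ for some $\Lambda\ge1$.*

*Then there are a set $Z\subseteq Y$ with $|Z|\ge|Y|/2$, codes of size $k$ on $km$ buckets for the items of $Z$, and nonnegative weights for all items of $X$, with the following properties. For $x\in Z$, $y\in X$ and $R=\rho(x,y)$:*

*(a) $W(x,y)\le5\Lambda R$.*

*(b) If $|B(x,R/3)|\ge|B(y,R/3)|$, then $W(x,y)\ge\theta R/120$.*

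*Proof.* The distinct closed $U$-balls form a tree $T_0$ under inclusion, with the singletons as leaves. Let $\Delta(C)$ be the $U$-diameter of a node $C$. If $C$ is not the root, let $\Delta^+(C)$ be the $U$-diameter of its parent in $T_0$. Then $\Delta^+(C)\ge2\Delta(C)$, and $U(z,z')$ is the diameter of the smallest node containing $z$ and $z'$.

**Reducing the depth.** Call an internal non-root node $C$ *marked* if there is an $r\in[\Delta(C),\Delta^+(C))$ such that

$$
|B(z,16r)|\ge2\,|B(z,r)|\qquad\text{for all }z\in C. \tag{2}
$$

Let $T$ be the tree formed under inclusion by the root, the leaves and the marked nodes.

Suppose that a leaf $z$ has marked ancestors $C_1\subset\dots\subset C_M$, with witnesses $r_1,\dots,r_M$. Then

$$
r_{j+5}\ge\Delta(C_{j+5})\ge16\,\Delta(C_{j+1})\ge16\,\Delta^+(C_j)>16\,r_j .
$$

Applying (2) at $j=1,6,11,\dots$ gives $2^{\lceil M/5\rceil}\le n$. So every leaf has at most $H=6\log n$ proper ancestors in $T$.

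**Codes and weights.** Apply Lemma 3 below to $T$. It gives a set $Z$, colorings $c_0,\dots,c_{k-1}$, sets of levels $I(C)$ and fractions $\sigma(x,C)$. The buckets are the pairs $(i,e)$ of a level and a color, and $h(x)=\{(i,c_i(x)):0\le i<k\}$.

For $y\in X$, let $y'$ be a $\rho$-nearest point of $Y$. Define

$$
w_{(i,e)}(y)=\frac{\rho(y,y')}{k}+\sum_{C\ni y':\ i\in I(C)}\frac{\Delta^+(C)}{|I(C)|}\,\mathbf 1[e\notin c_i(C)],
$$

where $C$ ranges over the non-root nodes of $T$. Summing over $h(x)$ gives

$$
W(x,y)=\rho(y,y')+\sum_{C\ni y'}\Delta^+(C)\,\sigma(x,C). \tag{3}
$$

**Proof of (a).** We have $\sigma(x,C)=0$ when $x\in C$. The remaining nodes in (3) have distinct parents in $T_0$. These parents lie on the path from $y'$ to the smallest node containing both $x$ and $y'$, so their diameters sum to at most $2U(x,y')$. Since $\rho(y,y')\le R$, we have $U(x,y')\le\Lambda\rho(x,y')\le2\Lambda R$. Thus $W(x,y)\le R+4\Lambda R$.

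**Proof of (b).** Assume $R>0$ and put $r=R/10$. If $\rho(y,y')\ge r$, the first term of (3) suffices. Otherwise let $C$ be the largest node of $T_0$ with $y'\in C$ and $\Delta(C)\le r$. Since $U(x,y')\ge\rho(x,y')>9r$, we have $x\notin C$. Hence $C$ is not the root, and $\Delta(C)\le r<\Delta^+(C)$.

Every $z\in C$ satisfies $\rho(z,y)<2r$. So $B(z,r)\subseteq B(y,R/3)$, while $B(z,16r)$ contains the disjoint balls $B(x,R/3)$ and $B(y,R/3)$. The hypothesis of (b) now gives (2). Thus $C$ is marked or a leaf, and in either case it is a node of $T$.

Let $C^*\supseteq C$ be the largest node of $T$ that contains $y'$ but not $x$. Its parent in $T$ contains $x$, so $\sigma(x,C^*)\ge\theta/12$ by Lemma 3. Also $\Delta^+(C^*)\ge\Delta^+(C)>r$. The term of $C^*$ in (3) is therefore at least $\theta R/120$. ∎

The next lemma determines the threshold. Its $k$ colorings need only about $|Y|^{(1+\theta)/k}$ colors each, close to the number needed just to distinguish the leaves.

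**Lemma 3.** *Let $T$ be a tree of distinct subsets of $Y$ under inclusion, with root $Y$ and the singletons as leaves. Suppose that each leaf has at most $H\ge1$ proper ancestors. Let $0<\theta\le1$, $\beta^k\ge|Y|$, $\beta^\theta\ge(4H)^{12}$ and $m=\lceil\beta^{1+\theta}\rceil$.*

*Then there are colorings $c_0,\dots,c_{k-1}:Y\to\{1,\dots,m\}$, a set $Z\subseteq Y$ with $|Z|\ge|Y|/2$, and a nonempty set $I(C)\subseteq\{0,\dots,k-1\}$ for each non-root node $C$, such that*

$$
\sigma(x,C):=\frac{|\{i\in I(C):c_i(x)\notin c_i(C)\}|}{|I(C)|}\ \ge\ \frac{\theta}{12}
$$

*whenever $x\in Z$ lies in the parent of $C$ but not in $C$.*

*Proof.* Put $g=\beta^\theta\le\beta$. For a node $v$, let $\ell(v)$ be the largest $i\le k-1$ with $\beta^i\le|v|$. Then $\beta^{\ell(v)}\le|v|\le\beta^{\ell(v)+1}$. If $C$ has parent $v$, set $I(C)=\{\ell(C),\dots,\ell(v)\}$.

**The colorings.** All random choices are uniform and independent. At level $0$, each leaf receives a random color.

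At level $i\ge1$, call a node *big* if it has at least $\beta^i$ elements. If the root is not big, let $c_i$ be constant. Otherwise each big node $v$ owns $\lceil|v|/\beta^i\rceil\le2|v|/\beta^i$ private tokens, and each token receives a random color. Every child of $v$ that is not big picks a random token of $v$, and all its leaves take the color of that token. This colors each leaf exactly once.

**One leaf and one node.** Fix a node $v$, a child $C$ of $v$, and a leaf $x\in v\setminus C$. Put $a=\ell(C)$, $b=\ell(v)$ and $j=b-a+1$. For $a\le i\le b$ we bound $\Pr[c_i(x)\in c_i(C)]$ by a number $p_i$.

If $a\ge1$, then $C$ is big at level $a$. Its leaves use tokens owned by internal nodes contained in $C$. There are at most $2H|C|/\beta^a$ such tokens, and $x$ uses none of them. If $a=0$, the probability is at most $|C|/m$. In both cases we can take

$$
p_a=\frac{2H|C|}{\beta^{a+1}g}.
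$$

For $a<i\le b$, the node $v$ is big and $C$ is not. All leaves of $C$ then share one random token of $v$, which is independent of the token of $x$. The probability is at most $\beta^i/|v|+1/m$, so we can take

$$
p_i=2\max\Big\{\frac{\beta^i}{|v|},\ \frac1{\beta g}\Big\}.
$$

Every $p_i$, including $p_a$, is at least $\beta^{-2}$. If $\sigma(x,C)<\theta/12$, then $c_i(x)\in c_i(C)$ for all $i\in I(C)$ outside some set of fewer than $\theta j/12$ levels. There are at most $2^j$ such sets, and the levels are independent. Hence

$$
\Pr[\sigma(x,C)<\theta/12]\le2^j\,\beta^{\theta j/6}\prod_{i=a}^bp_i=2^jg^{j/6}\prod_{i=a}^bp_i. \tag{4}
$$

**Summing over the children.** Among the levels $i>a$, we have

$$
p_b=\frac{2\beta^b}{|v|},\qquad p_{b-1}\le\frac2\beta,\qquad p_i=\frac2{\beta g}\quad(i\le b-2).
$$

The children of $v$ with $\ell(C)=a$ have total size at most $|v|$. If $j=1$, their products $\prod_ip_i$ therefore sum to at most $2H/g$. If $j\ge2$, they sum to at most

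$$
\frac{2H|v|}{\beta^{a+1}g}\cdot\frac{2\beta^b}{|v|}\cdot\Big(\frac2\beta\Big)^{j-2}g^{-(j-3)_+}=2^jH\,g^{-1-(j-3)_+}.
$$

In both cases the sum is at most $2^jHg^{-j/3}$.

Let $Z$ be the set of leaves for which the conclusion holds. Sum (4) over these children, over $j$, and over the at most $H$ proper ancestors $v$ of $x$. Since $g^{1/6}\ge16H^2$,

$$
\Pr[x\notin Z]\le H^2\sum_{j\ge1}\big(4g^{-1/6}\big)^j\le8H^2g^{-1/6}\le\tfrac12 .
$$

So some outcome has $|Z|\ge|Y|/2$. ∎

### 4.3 Reaching distortion $2s-1$

**Theorem 2.** *For every integer $s\ge1$ and every $0<\varepsilon\le1$, there is a $k_0=O(s^4/\varepsilon^2)$ such that, for all sufficiently large $n$, all $k\ge k_0$ and all $d\ge n^{1/s+\varepsilon}+k$,*

$$
D(n,d,k)\le(1+\varepsilon)(2s-1).
$$

*Proof.* We start from the hierarchy of Thorup & Zwick (2005). Given sets $X=V_0\supseteq\dots\supseteq V_{s-1}\ne\emptyset$, let $p_i(x)$ be a point of $V_i$ nearest to $x$. Put $r_i(x)=\rho(x,p_i(x))$, $r_s(x)=\infty$ and

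$$
N_i(y)=\{p\in V_i:\rho(y,p)<r_{i+1}(y)\}.
$$

The sets can be chosen so that $|N_i(y)|\le N:=\lceil2n^{1/s}\ln n\rceil$ for all $i$ and $y$. Indeed, let $V_{i+1}$ keep each point of $V_i$ independently with probability $n^{-1/s}$. For $i\le s-2$, the bound fails only if the $N$ points of $V_i$ nearest to $y$ are all dropped, which has probability at most $n^{-2}$. Also $1\le|V_{s-1}|\le N$ with probability $1-o(1)$.

Put $\delta=\varepsilon/(100s)$. Let $R_i(x)$ be $r_i(x)$ rounded up to an integer power of $1+\delta$, with $0$ left unchanged. For $u\ge0$, let $P(u)$ be the set of integer powers of $1+\delta$ in $[\delta u,3u]$. Its size is at most an integer $\omega$ that depends only on $\delta$. Define

$$
\psi(u,R)=\begin{cases}(u-R)_+&\text{if }R\in P(u),\\ (1-\delta)u&\text{otherwise.}\end{cases}
$$

This stands in for $(u-R)_+$, but it needs to recognize only $\omega$ values of $R$. For $R\ge0$ it satisfies

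$$
(1-\delta)u-R\le\psi(u,R)\le(1-\delta)u. \tag{5}
$$

For an ordered pair $(x,y)$, put $a_i=\psi(r_{i+1}(y),R_i(x))$ for $i\le s-2$, and $a_{s-1}=\infty$. For $0\le i\le s-1$, define

$$
\begin{aligned}
u_i&=\min\{r_{i+1}(y),\ \rho(y,p_i(x))\},& b_i&=\min\{a_i,\ \psi(u_i,R_i(x))\},\\
M_i&=\max\{0,a_0,\dots,a_{i-1}\},& v_i&=(b_i-M_i)_+ .
\end{aligned} \tag{6}
$$

Let $L(x,y)=\sum_iv_i$ and $\kappa=(1+\delta)/(1-\delta)$. Lemma 4 below shows that

$$
L(x,y)\le\rho(x,y),\qquad L(x,y)+L(y,x)\ge\frac{2\rho(x,y)}{\kappa^s(2s-1)}. \tag{7}
$$

It remains to approximate $L$ by a scheme. Set

$$
g=\lceil n^{\varepsilon/(2s+2)}\rceil,\qquad z=\lceil(6s+6)/\varepsilon\rceil,\qquad K=\lceil sz/\delta\rceil .
$$

For each level $i$, take $K$ independent copies of the scheme of Lemma 5 below, on disjoint sets of buckets, and divide all weights by $K$. The combined scheme has sparsity $k_0=sK=O(s^4/\varepsilon^2)$. Its number of buckets is at most

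$$
k_0Ng(\omega g)^s=O_{s,\varepsilon}(n^{1/s+\varepsilon/2}\log n),
$$

which is at most $n^{1/s+\varepsilon}$ for large $n$.

Fix $x$, $y$ and $i$. The probability that at least $z$ of the $K$ copies return a value other than $v_i$ is at most $(K(s+1)/g)^z=O_{s,\varepsilon}(n^{-3})$. For large $n$, some outcome therefore avoids all $sn^2$ of these events. Both $v_i$ and the value returned by any copy lie in $[0,\rho(x,y)]$. For this outcome,

$$
|W(x,y)-L(x,y)|\le\frac{sz}{K}\,\rho(x,y)\le\delta\rho(x,y).
$$

By (7), Lemma 1 applies with

$$
\frac ba=\frac{(2s-1)(1+\delta)}{\kappa^{-s}-(2s-1)\delta}\le(2s-1)\,\frac{1+0.01\varepsilon}{1-0.05\varepsilon}<(1+\varepsilon)(2s-1).\qquad∎
$$

**Lemma 4.** *If $r_i(y)\le u\le\rho(y,p_i(x))$, then $\psi(u,R_i(x))\le\rho(x,y)$. Moreover, (7) holds.*

*Proof.* Write $R=R_i(x)$. The case $u=0$ is trivial. The triangle inequality gives $\rho(x,y)\ge u-r_i(x)\ge u-R$, which settles the cases $R\in P(u)$ and $R<\delta u$. In the remaining case $R>3u$. Then $r_i(x)\ge R/(1+\delta)\ge2u$, and so $\rho(x,y)\ge r_i(x)-r_i(y)\ge u$. This proves the first claim.

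In particular $b_i\le\rho(x,y)$. The number $v_i$ is the length of the possibly empty interval $(M_i,b_i]$. These intervals are disjoint, because $M_j\ge a_i\ge b_i$ for $j>i$. They lie in $(0,\rho(x,y)]$, so $L(x,y)\le\rho(x,y)$.

For the lower bound, put $\lambda=L(x,y)$ and $\mu=L(y,x)$. Suppose that $p_j(x)\notin N_j(y)$ for all $j<i$. For these $j$ we have $u_j=r_{j+1}(y)$, $b_j=a_j$ and $v_j=M_{j+1}-M_j$. The sum telescopes, and (5) gives

$$
\lambda\ge M_i+v_i\ge b_i\ge(1-\delta)u_i-(1+\delta)r_i(x).
$$

Consequently,

$$
u_i\le\kappa\,(r_i(x)+\lambda). \tag{8}
$$

Now let $i$ be the first level at which $p_i(x)\in N_i(y)$ or $p_i(y)\in N_i(x)$. It exists because both memberships hold at level $s-1$. For $j<i$, inequality (8) and its counterpart for $(y,x)$ give

$$
r_{j+1}(y)\le\kappa(r_j(x)+\lambda),\qquad r_{j+1}(x)\le\kappa(r_j(y)+\mu).
$$

Since $r_0=0$, induction yields $r_i(x)\le\kappa^i(\lceil i/2\rceil\mu+\lfloor i/2\rfloor\lambda)$. By symmetry, assume that $p_i(x)\in N_i(y)$. Then $u_i=\rho(y,p_i(x))$, and (8) gives

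$$
\rho(x,y)\le r_i(x)+u_i\le\kappa^{i+1}\Big(2\lceil i/2\rceil\,\mu+\big(2\lfloor i/2\rfloor+1\big)\lambda\Big). \tag{9}
$$

The two coefficients are $i$ and $i+1$ in some order. If $i\le s-2$, we obtain $\rho(x,y)\le\kappa^s(s-1)(\lambda+\mu)$. If $i=s-1$, then (9) also holds with $\lambda$ and $\mu$ exchanged. Averaging the two versions gives $\rho(x,y)\le\kappa^s(s-\tfrac12)(\lambda+\mu)$. ∎

**Lemma 5.** *For each level $i$ and integer $g\ge1$, there is a random scheme of sparsity one on at most $Ng(\omega g)^s$ buckets with the following properties. For all $x,y$, we always have $0\le W(x,y)\le\rho(x,y)$, and $\Pr[W(x,y)\ne v_i]\le(s+1)/g$.*

*Proof.* Let $\phi$ give each point of $V_i$ an independent uniform value in $\{1,\dots,Ng\}$. Let $\chi$ give $0$ and each integer power of $1+\delta$ an independent uniform value in $\{1,\dots,\omega g\}$. Place $x$ in the bucket

$$
\big(\phi(p_i(x)),\ \chi(R_0(x)),\dots,\chi(R_i(x))\big),
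$$

and discard the empty buckets. For a bucket $q=(e,e_0,\dots,e_i)$ and an item $y$, set

$$
\begin{aligned}
\hat u&=\min\big(\{r_{i+1}(y)\}\cup\{\rho(y,p):p\in N_i(y),\ \phi(p)=e\}\big),\\
\hat\psi_j(u)&=\min\big(\{(1-\delta)u\}\cup\{(u-R)_+:R\in P(u),\ \chi(R)=e_j\}\big).
\end{aligned}
$$

Here $\hat u$ is finite even at level $s-1$, because the bucket is nonempty. Define $w_q(y)$ by the formulas for $v_i$, with $\hat u$ in place of $u_i$ and $\hat\psi_j(\cdot)$ in place of $\psi(\cdot,R_j(x))$ throughout.

Let $q$ be the bucket of $x$. Then $r_i(y)\le\hat u\le u_i$. By Lemma 4,

$$
0\le w_q(y)\le\hat\psi_i(\hat u)\le\psi(\hat u,R_i(x))\le\rho(x,y).
$$

We have $\hat u=u_i$ unless $p_i(x)$ collides under $\phi$ with a different point of $N_i(y)$. This has probability at most $1/g$.

The formula for $v_i$ uses at most $s$ values of the form $\psi(u,R_j(x))$. By (5), each equals $\hat\psi_j(u)$ unless $R_j(x)$ collides under $\chi$ with a different element of $P(u)$. Each such event has probability at most $1/g$. If no collision occurs, then $w_q(y)=v_i$. ∎

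### 4.4 Lower bounds

**Theorem 3.** *Let $1\le k\le d\le n$ and $t=\log n/\log d$.*

*(a) We have $D(n,d,k)\ge\frac12\big(n^{1/k}/d-1\big)$.*

*(b) Let $\gamma\ge3$ be an integer. If some $n$ vertex graph has more than $8nd\log n$ edges and no cycle of length at most $\gamma$, then $D(n,d,k)\ge\gamma$.*

*(c) If $d\ge\max\{72,\log n\}$, then $D(n,d,k)\ge t/9$.*

*Proof.* (a) Embed $n$ points at mutual distance 1 with distortion $\alpha$. At least $n/d^k$ of them share a code. On the coordinates of that code, they are points of $\ell_1^k$ with mutual distances in $[1,\alpha]$. The open balls of radius $1/2$ around them are disjoint and lie in one ball of radius $\alpha+1/2$. Comparing volumes gives $n/d^k\le(2\alpha+1)^k$.

(b) Let the graph have $E$ edges, and suppose that $D(n,d,k)<\gamma$. For each subset $F$ of the edges, take the shortest path metric of $F$ truncated at $\gamma$. The endpoints of an edge $xy$ of the graph are at distance $1$ if $xy\in F$, and at distance $\gamma$ otherwise. A suitably scaled embedding $f\in\mathbb R^{nd}$ thus determines $F$, since $xy\in F$ exactly when $G(x,y)<\gamma$.

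Any $M$ affine functions on $\mathbb R^p$ take at most $\sum_{i\le p}2^i\binom Mi\le(2M+1)^p$ sign patterns. The signs of the at most $n^4$ differences between entries of $f$ determine all codes, and make each $G(x,y)$ a fixed linear function of $f$. Given these signs, $F$ is determined by the signs of at most $n^2$ further affine functions. Hence

$$
2^E\le(2n^4+1)^{nd}(2n^2+1)^{nd}\le n^{8nd},
$$

a contradiction.

(c) For every $\gamma\ge3$, there is an $n$ vertex graph with at least $n^{1+1/\gamma}/9$ edges and no cycle of length at most $\gamma$ (Matoušek, 2002, Section 15.3). Write $D=D(n,d,k)$, which we may assume finite, and take $\gamma=\lfloor D\rfloor+2\le3D$. Since $D<\gamma$, part (b) gives $n^{1/\gamma}\le72\,d\log n\le d^3$. So $t\le3\gamma\le9D$. ∎

The Erdős girth conjecture asserts that, for each $j\ge1$, there are $n$ vertex graphs with $\Omega(n^{1+1/j})$ edges and no cycle of length at most $2j+1$. It is known for $j=1,2,3,5$ (see Thorup & Zwick, 2005).

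**Corollary 1.** *Fix a real $t>1$ and an integer $k\ge1$. Let $d=\lceil n^{1/t}\rceil$ and $n\to\infty$.*

*(a) If $k<t$, then $D(n,d,k)=\Omega(n^{1/k-1/t})$.*

*(b) If $k>t$, then $D(n,d,k)$ is bounded. For $k\ge(1+\eta)t$ it is $\Theta(t)$, with constants depending only on $\eta>0$.*

*(c) Suppose that $t$ is not an integer. For every $\varepsilon>0$ and every sufficiently large constant $k$, eventually $D(n,d,k)\le2\lceil t\rceil-1+\varepsilon$. Under the girth conjecture, for every $k$, eventually $D(n,d,k)\ge2\lceil t\rceil-1$. This lower bound is unconditional for $t<4$ and for $5<t<6$.*

*Proof.* Part (a) is Theorem 3(a). Part (b) combines Theorem 1 with Theorem 3(c). For (c), put $s=\lceil t\rceil$, so that $1/s<1/t<1/(s-1)$. The upper bound is Theorem 2 with a sufficiently small $\varepsilon$. The lower bound is Theorem 3(b) with $\gamma=2s-1$, applied to the graphs for $j=s-1$. ∎

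The transition is narrow. For fixed $k\ge2$, take $\eta=ck\log\log n/\log n$ in Theorem 1. This gives distortion $O(\log^2n)$ already at $d=\lceil n^{1/k}(\log n)^c\rceil$.

## 5 Implementation details

**Balanced buckets.** Both constructions can be balanced at the cost of doubling $d$. After the padding in Lemma 1, split each bucket into copies that have the same weights and hold at most $\lceil nk/d\rceil$ items each. This uses at most $2d$ buckets and leaves $W$ unchanged. Querying with an item then retrieves at most $k\lceil nk/d\rceil$ candidates. For $d\le n$ the speedup is $\Omega(d/k^2)$, the order that Jeong & Song (2018) compute for uniformly distributed codes. This bounds the cost of a query, but it does not guarantee recall.

**Normalization.** Their triplet loss constrains the embeddings to the unit sphere. One more coordinate suffices for this. Append $-(M^2-\|f(x)\|_2^2)^{1/2}$ for a large $M$, and divide by $M$. The new coordinate is negative and so is never active, which leaves the distortion unchanged.

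**Factorization.** The matrix $W$ is the product of a binary code matrix and a nonnegative weight matrix. The proof of Theorem 2 therefore approximates every large $n\times n$ distance matrix entrywise, within a factor $(1+\varepsilon)(2s-1)$, by a matrix of nonnegative rank at most $2n^{1/s+\varepsilon}$.

## 6 Conclusion

The gated residual distance represents every finite metric with constant distortion as soon as the number of codes exceeds the number of items by a polynomial factor. With a larger constant sparsity, it attains the classical $2s-1$ trade-off up to $\varepsilon$. These are asymptotic existence results, and they do not show that a trained network finds such embeddings. The case $k=t$, the best dependence on $\eta$, and the exact polynomial rate below the threshold remain open.
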